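# Cap Discrepancy over a convex region of directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed discrepancy of a point set on the sphere measures its uniformity with respect to the caps that share one centre. We ask how small it can be made simultaneously over a prescribed region of directions. For an arc of a great circle of $\mathbb S^2$ shorter than a half circle, we prove that the optimum over $t$-point sets has the exact order $t^{-7/8}(\log t)^{1/4}$. This is below Beck's bound $t^{-3/4}$ for all directions, and we determine the transition between the two orders as the arc grows to a half circle. We also find the optimal power of $t$ for every convex region of directions on every sphere $\mathbb S^d$. As an application, we show that a set which is optimal for such an arc on $\mathbb S^2$ has a larger cap discrepancy than a random set.

## I. Introduction

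### A. Uniform distribution in selected directions

A finite set on the sphere can be tested for uniformity one direction at a time, by projecting it onto an axis and comparing the result with the projection of the surface measure. Bakhshizadeh, Kamalinejad and Latifi [1] call the resulting error the *directed discrepancy*. Their algorithm takes a region of directions and checks a proposed upper bound throughout that region.

They restrict the region in order to exploit the structure of a given point set. We fix the region and ask for the best point set. What is the smallest bound that can hold over a given region, and how does it depend on the shape of the region?

### B. Discrepancy over a region

Let $d\ge2$, and let $\mu$ be the surface measure on $\mathbb S^d$, normalized to have mass one.

**Definition 1.** For a set $P\subset\mathbb S^d$ of $t\ge2$ points and a region $V\subset\mathbb S^d$, put
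$$
\mathrm{Dis}_V(P)=\sup_{v\in V,\ h\in\mathbb R}\left|\frac{|\{p\in P:\langle p,v\rangle\ge h\}|}{t}-\mu\{x:\langle x,v\rangle\ge h\}\right|.
$$
The optimal error, measured in numbers of points, is
$$
\Delta(V,t)=\inf_{|P|=t}\ t\,\mathrm{Dis}_V(P).
$$

A single direction gives the directed discrepancy, and $V=\mathbb S^d$ gives the cap discrepancy $\mathrm{Dis}(P)$. Replacing $V$ by $V\cup -V$ changes nothing. We call a nonempty region *convex* if it is the intersection of the sphere with a closed convex cone.

### C. Related works

Beck proved that
$$
t^{\frac{d-1}{2d}}\lesssim\Delta(\mathbb S^d,t)\lesssim t^{\frac{d-1}{2d}}\sqrt{\log t};
$$
see [2, Chapter 7]. A full great circle of directions leads, by projection, to a weighted version of Roth's problem on half-planes in a disc. The order in Roth's problem is $t^{1/4}$, by work of Beck, Alexander [3] and Matoušek [4]. Brandolini, Colzani and Travaglini [5] give half-space lower bounds for general measures. All these results use every direction of the space in question. Bilyk, Mastrianni and Steinerberger [6] restrict the radius of the caps, but allow all centres.

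The closest work on restricted directions concerns rotated planar bodies. Bilyk, Ma, Pipher and Spencer [7] treat rectangles with thin sets of directions. For an interval of rotations, Bilyk and Mastrianni [8] prove the lower bound $t^{1/5}$, and Beretti [9] shows that this order is sharp for the root mean square discrepancy of a square. To our knowledge, the corresponding problem for caps has not been studied.

We borrow several ideas. That restricted projections miss certain oriented structures is basic in limited-angle tomography [10]. Our cutoff functions are those of Ehrenpreis [11, §1.4]. Lemma 1 adapts the chaining argument of [4], in the spirit of Ezra's size-sensitive bounds [12]. Fourier amplification of a small-scale error and stratified sampling are Beck's methods [2].

### D. Summary of our contribution

For convex regions of $\mathbb S^2$, the answer is as follows.

| Region $V$ | Order of the smallest $\mathrm{Dis}_V(P)$ |
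|---|---|
| One direction, or an antipodal pair | $t^{-1}$ |
| Arc of a great circle, of length in $(0,\pi)$ | $t^{-7/8}(\log t)^{1/4}$ |
| Half or full great circle | $t^{-3/4}$ |
| Region with nonempty interior | between $t^{-3/4}$ and $t^{-3/4}\sqrt{\log t}$ |

The first row is elementary, and the last two have the classical orders. The second row is our main result. Theorem 1 proves it, with its analogue in every dimension, uniformly as the length tends to $\pi$.

The mechanism can be seen after projecting to a disc. In the interior, the measure can be moved onto a few parallel lines with almost no effect in the permitted directions. Near the boundary, the lines must become so dense that they are no longer useful. The depth at which this happens determines the discrepancy.

Theorem 2 treats all remaining convex regions up to logarithmic factors. For example, a convex region of dimension $k\ge2$ inside an open hemisphere has
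$$
\Delta(V,t)=t^{\frac{k-1}{d+k}+o(1)}.
$$
Theorem 3 shows that any gain on an arc must be paid for in other directions.

### E. Organization of the paper

Section II finds the exact order for arcs. Section III treats convex regions of higher dimension. Section IV compares the discrepancy over an arc with the full cap discrepancy, and Section V concludes.

## II. Arcs of a great circle

In this section, implied constants depend only on $d$ unless stated otherwise.

### A. Background

Suppose that $V$ lies in a subspace $\mathbb R^{k+1}$. Membership in a cap with centre in $V$ depends only on the projection to this subspace. For $k<d$, the projection of $\mu$ is
$$
dm=c\,(1-|x|^2)_+^{\beta}\,dx,\qquad \beta=\frac{d-k-2}{2}.\tag{1}
$$
For $k=d$, put $m=\mu$. Every point of the support of $m$ lifts to the sphere, so we may work with projected points. We may also allow repetitions: a slab of width $\varepsilon$ has measure $O(\varepsilon)$, so moving the points by $\varepsilon$ increases $\mathrm{Dis}_V$ by $O(\varepsilon)$.

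Call $H=\{x:\langle x,v\rangle\ge h\}$ *admissible* if $v\in V$, and write
$$
\sigma=\sum_{p\in P}\delta_p-tm,\qquad M=\sup_{H\text{ admissible}}|\sigma(H)|=t\,\mathrm{Dis}_V(P).
$$
The function $D_v(h)=\sigma\{\langle x,v\rangle\ge h\}$ vanishes outside $[-1,1]$ and has a jump of size at least one. Thus $1/2\le M\le t$, and we may assume throughout that $t$ is large. Differentiation and Plancherel's theorem give, for $v\in V$,
$$
\widehat\sigma(\tau v)=-i\tau\widehat D_v(\tau),\qquad \int_{\mathbb R}|\widehat\sigma(\tau v)|^2\,\frac{d\tau}{\tau^2}\le4\pi M^2.\tag{2}
$$

Fix a real even Schwartz function $K$ with $\widehat K=1$ on $[-\frac12,\frac12]$ and $\operatorname{supp}\widehat K\subset[-1,1]$. Put $K_L(s)=LK(Ls)$.

We use three results from combinatorial discrepancy.

* **Rounding** [4], [13]. Weights in $[-1,1]$ on $r$ points of the plane can be rounded to signs so that the sum over every half-plane changes by $O(r^{1/4})$.
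* **Packing** [14]. Given $r$ points of the plane and $0<\delta\le r$, there are $O((r/\delta)^2)$ half-planes such that every half-plane differs from one of them on fewer than $\delta$ points.
* **Partial colouring** [15]. Let $w_i\in\mathbb R^r$ and $c_i\ge0$ satisfy $\sum_i e^{-c_i^2/16}\le r/16$. For every $x_0\in[-1,1]^r$ there is $x\in[-1,1]^r$ with at least half its coordinates equal to $\pm1$ and $|\langle w_i,x-x_0\rangle|\le c_i\|w_i\|_2$ for all $i$.

**Lemma 1.** *Let $\nu$ be a non-atomic measure in the plane with integer mass $s$. There are $s$ points in its support whose number in every half-plane $H$ is $\nu(H)+O(s^{1/4})$. If $\nu$ is carried by $R$ lines, the error can be made*
$$
O\big(\sqrt R\,\log^{3/2}(2+s/R^2)\big).
$$

*Proof.* We first assign signs to $r$ points lying on $R$ lines. Assign each point to one line and pair consecutive points on each line, leaving at most one single point per line. Introduce a variable for each pair and each single point. The two members of a pair receive opposite weights. The sum over a half-plane $H$ is then $\langle w_H,x\rangle$, where $\|w_H\|_2^2\le2R$, because $H$ splits at most one pair on each line.

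Start at $x=0$. Suppose that $r'>R^2$ variables are not yet $\pm1$, and restrict the vectors to these variables. By packing, the vectors $w_H$ have a net of radius $\varepsilon_i=2^{-i}\sqrt{2R}$ with $O(16^ir'^2/R^2)$ elements. For $i=0$, use the net $\{0\}$. Link each net element to a nearest element of the preceding net. Every $w_H$ is then a sum of links, one of length at most $\varepsilon_{i-1}$ at each level $i\ge1$.

Apply partial colouring to the links, with $c_i^2=16\log(C32^ir'/R^2)$ at level $i$. Its hypothesis holds for large $C$. Half of the remaining variables become signs, and every half-plane sum changes by at most
$$
\sum_i c_i\varepsilon_{i-1}\lesssim\sqrt{R\log(2+r/R^2)}.
$$
After $O(\log(2+r/R^2))$ steps, at most $2R^2$ points have fractional weights. Rounding them costs $O(\sqrt R)$. All signed sums are therefore $O(E(r))$, where $E(r)=\sqrt R\log^{3/2}(2+r/R^2)$. For arbitrary points, rounding gives this with $E(r)=r^{1/4}$.

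Some half-plane contains all the points, so the two sign classes have the same size up to $O(E(r))$. For even $r$, we can thus keep exactly half of the points while halving every half-plane count up to $O(E(r))$.

Now take $2^js$ independent samples from $\nu/s$. With weights $2^{-j}$, they approximate $\nu$ uniformly over half-planes as $j\to\infty$, by the Vapnik–Chervonenkis theorem. Halve them $j$ times. The error is $o(1)+O(\sum_{i\ge1}2^{-i}E(2^is))=O(E(s))$. ∎

### B. The construction

The next lemma moves most of $m$ onto parallel planes. We state it in the generality needed for Section III.

Let $0\le q\le k<d$ and write $x=(x',x'')\in\mathbb R^{k-q}\times\mathbb R^{q+1}$. Put $u=1-|x|^2$. Given $1/t\le y\le1$, put $y_j=2^jy$.

**Lemma 2.** *Suppose that $|v'|\le\kappa|v''|$ for all $v\in V$, where $\kappa\ge1$. There is a decomposition $m=\sum_jm_j$ into positive measures, indexed by the $j\ge0$ with $y_j<2$, with the following properties.*

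1. *The measure $m_j$ is supported in the layer $\{0\le u\le2y_j\}$. For $j\ge1$, it has a density $f_j\lesssim y_j^\beta$.*
2. *For $j\ge1$, let $a_j=cy_j/(\kappa\log t)$, with $c$ a small constant, and define*
$$
m_j'=a_j^{k-q}\sum_{x'\in a_j\mathbb Z^{k-q}}\delta_{x'}\otimes f_j(x',x'')\,dx''.
$$
*Then $|m_j'(H)-m_j(H)|\lesssim t^{-2}$ for every admissible $H$.*

*Proof.* Let $N=\lceil2\log t\rceil+d+1$. Convolving a step function with $N$ smooth bumps of width $1/N$ gives a nondecreasing function $\chi$ which equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and satisfies $|\chi^{(i)}|\le(CN)^i$ for $i\le N$. Set
$$
m_0=(1-\chi(u/y))\,m,\qquad m_j=\big(\chi(2u/y_j)-\chi(u/y_j)\big)\,m\quad(j\ge1).
$$
The first property follows. Moreover, $f_j=G_j(u)$ with $|G_j^{(i)}|\lesssim y_j^\beta(CN/y_j)^i$ for $i\le N$.

Along any line parametrized by length, $u''=-2$, and $|u'|\le2$ inside the ball. The $N$th derivative of $f_j$ along the line is
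$$
\sum_{r\le N/2}\frac{N!}{r!\,(N-2r)!}\,(-1)^r(u')^{N-2r}G_j^{(N-r)}(u).
$$
The factorial quotient is at most $2^NN^r$, so this is $O(y_j^\beta(CN/y_j)^N)$. The layer has volume $O(y_j)$, and $\beta>-1$. Hence every $N$th directional derivative has $L^1$ norm $O((CN/y_j)^N)$.

If $q=k$, then $m_j'=m_j$. Otherwise, for $H=\{\langle x,v\rangle\ge h\}$, the integral of $f_j$ over the section of $H$ at $x'$ is
$$
F(x')=\int_{\langle z,v''\rangle\ge h}f_j\Big(x',\ z-\frac{\langle x',v'\rangle}{|v''|^2}v''\Big)\,dz.
$$
The domain does not depend on $x'$. Thus $\|\partial_i^NF\|_1\lesssim(C\kappa N/y_j)^N$ for each coordinate $i$. By Poisson summation,
$$
|m_j'(H)-m_j(H)|\le\sum_{r\in\mathbb Z^{k-q}\setminus\{0\}}|\widehat F(2\pi r/a_j)|\lesssim\Big(\frac{C\kappa Na_j}{y_j}\Big)^N\le e^{-N}
$$
when $c$ is small. ∎

We put $m_0'=m_0$. For the rest of this section, $V$ is an arc of length $\ell$, so $k=1$. Centre it at $(0,1)$ and put
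$$
\kappa=\tan(\ell/2)\ \text{ if }\ell<\pi,\qquad \kappa=\infty\ \text{ if }\ell\ge\pi.
$$
The half-planes $\{x_2\ge\theta x_1+h\}$ with $|\theta|\le\kappa$ are admissible. For a parameter $1\le\lambda\le\sqrt t$, define
$$
y=(\lambda^2/t)^{\frac2{d+2}},\qquad n=\frac{\lambda}{\sqrt y}=(t\lambda^d)^{\frac1{d+2}}.\tag{3}
$$
Then $ty^{d/2}=n^2$ and $n\ge t^{1/(d+2)}$.

**Lemma 3.** *If $\kappa\ge1$ and $\lambda=\kappa\log t\le\sqrt t$, then $\Delta(V,t)\lesssim\sqrt n$.*

*Proof.* Apply Lemma 2 with $q=0$. Cut layer $j$ into $\lceil y_j^{-1/2}\rceil$ equal sectors, which we call blocks. A block has diameter $O(\sqrt{y_j})$, and its $y_j$-neighbourhood has area $O(y_j^{3/2})$. A line meets the layer in at most two segments of length $O(\sqrt{y_j})$, so it meets $O(1)$ blocks of that layer.

The $tm_j'$-mass of a block is
$$
O(ty_j^{\beta+3/2})=O(2^{jd/2}n^2).
$$
For $j=0$, this follows by integrating (1). For $j\ge1$, use $f_j\lesssim y_j^\beta$ and note that $a_j$ times the total length of the supporting segments is at most the area of the block's $a_j$-neighbourhood. Also, for $j\ge1$, the measure in a block is carried by $O(\sqrt{y_j}/a_j)=O(2^{-j/2}n)$ lines.

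In each layer, list the blocks in cyclic order and round the partial sums of their masses to integers. This gives each block an integer mass and changes the mass of any run of consecutive blocks by $O(1)$. Rescale the measure in each block accordingly. Then apply Lemma 1 in each block, using its first assertion for $j=0$ and its second for $j\ge1$.

Let $H$ be admissible. In each layer, the blocks in its interior form $O(1)$ runs, and $O(1)$ blocks meet its boundary. The number of points in $H$ therefore differs from $tm(H)$ by
$$
O\Big(\log t+\sqrt n\sum_{j\ge0}2^{-j/4}(1+j)^{3/2}\Big)=O(\sqrt n).
$$
There are $t+O(\log t)$ points in total. Adding or deleting $O(\log t)$ points finishes the proof. ∎

### C. The lower bound

Let $\Lambda$ be the largest power of two not exceeding $c_0\log t$, where $c_0=c_0(d)>0$ will be chosen below. Suppose that
$$
1\le\lambda\le\min\{\kappa\Lambda/2,\ 2^{-d}\sqrt t\},\tag{4}
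$$
and define $y,n$ by (3). Then $y\le1/4$.

We magnify the bottom of the disc by the coordinates $X=\lambda x_1/y$ and $Y=(1+x_2)/y$. In these coordinates, $\sigma$ is supported in $\{Y\ge0\}$, and every half-plane $\{Y\ge\theta X+h\}$ with $|\theta|\le2/\Lambda$ is admissible. Formula (1) becomes
$$
t\,dm=n\rho\,dX\,dY,\qquad \rho=c\,\big(2Y-yY^2-X^2/n^2\big)_+^\beta.\tag{5}
$$
Define
$$
S_L(X,Y)=\int K(X-X')K_L(Y-Y')\,d\sigma(X',Y'),\qquad \Omega=[-n,n]\times[-1,2].
$$
The first step shows that $M$ controls the vertical frequencies above $\Lambda$.

**Lemma 4.** *For every power of two $T\ge\Lambda$,*
$$
\|S_T-S_\Lambda\|_{L^2(\Omega)}^2\lesssim M^2\,T(n+T).
$$

*Proof.* Let $L\ge\Lambda$. Put $\eta(\tau)=\widehat K(\tau/2)-\widehat K(\tau)$, which is supported in $\frac12\le|\tau|\le2$, and put $D_\theta(h)=\sigma\{Y-\theta X\ge h\}$. As in (2), $\widehat\sigma(-\theta\tau,\tau)=-i\tau\widehat D_\theta(\tau)$. Fourier inversion in the coordinates $(-\theta\tau,\tau)$ gives
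$$
(S_{2L}-S_L)(X,Y)=\int_{|\theta|\le2/L}g_\theta(Y-\theta X)\,d\theta,
$$
where
$$
\widehat g_\theta(\tau)=-\frac{i\tau|\tau|}{2\pi}\,\widehat K(\theta\tau)\,\eta(\tau/L)\,\widehat D_\theta(\tau).
$$
All these slopes are admissible, so $|D_\theta|\le M$. The multiplier of $\widehat D_\theta$ is $L^2$ times a uniformly smooth, compactly supported function of $\tau/L$. Hence $\|g_\theta\|_\infty\lesssim L^2M$.

Choose a Schwartz function $w\ge0$ with $w\ge1$ on $[-2,2]$ and $\operatorname{supp}\widehat w\subset[-1,1]$. The integral
$$
\iint w(X/n)\,w(Y)\,g_\theta(Y-\theta X)\,\overline{g_{\theta'}(Y-\theta'X)}\,dX\,dY
$$
is $O(nL^4M^2)$. It vanishes unless there are $\tau,\tau'$ with
$$
|\tau|\ge L/2,\qquad|\tau-\tau'|\le1,\qquad|\theta\tau-\theta'\tau'|\le1/n.
$$
These conditions force $|\theta-\theta'|\lesssim(nL)^{-1}+L^{-2}$. Integrating over $\theta$ and $\theta'$ gives
$$
\|S_{2L}-S_L\|_{L^2(\Omega)}^2\lesssim M^2L(n+L).
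$$
Sum the norms over the powers of two $\Lambda\le L<T$. ∎

Lemma 4 says nothing directly about $S_\Lambda$. We will control it by analytic continuation from outside the disc, where there is no mass. The cost of this continuation is exponential in $\Lambda$, which is why $\Lambda$ can be as large as a multiple of $\log t$.

**Lemma 5.** *Under (4), every set of $t$ points satisfies $M\gtrsim\sqrt n$.*

*Proof.* We may assume that $M\le\sqrt n$.

*Step 1: choice of vertical lines.* For $r\ge1$, the set $\{Y\le r\}$ has $tm$-measure $O(t(yr)^{d/2})=O(n^2r^{d/2})$. Since $M\le\sqrt n$, the same bound holds for the number of points in it. Consequently,
$$
W(X)=\int(1+|X-X'|)^{-2}(1+Y')^{-d}\,d|\sigma|(X',Y')
$$
satisfies $\int_{\mathbb R}W\lesssim n^2$.

Let $T_1\asymp\sqrt n$ be a power of two. By Lemma 4 and Markov's inequality, there is a set $B\subset[-n,n]$ of measure at least $n$ on which
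$$
W(X)\lesssim n,\qquad\int_{-1}^2|S_{T_1}-S_\Lambda|^2(X,Y)\,dY\lesssim n^{3/2}.\tag{6}
$$
Fix $X\in B$. All estimates below are uniform in $X$.

*Step 2: the low frequencies are small.* Put $f(Y)=S_\Lambda(X,Y)/n$ and $I=[-1,-\frac12]$. The Paley–Wiener bound $|K(s+is')|\lesssim e^{|s'|}(1+|s|)^{-d}$ and (6) show that $f$ is entire and
$$
|f(z)|\lesssim e^{4\Lambda}\qquad(|z|\le3).
$$
Since $\sigma$ is supported in $\{Y\ge0\}$, the decay of $K$ gives $|S_{T_1}(X,Y)|\lesssim W(X)/T_1\lesssim\sqrt n$ for $Y\in I$. Together with (6), this yields $\|f\|_{L^2(I)}\lesssim n^{-1/4}$. Using Cauchy's estimate for $f'$, we obtain
$$
\sup_I|f|^2\lesssim\|f\|_{L^2(I)}\big(\|f\|_{L^2(I)}+\|f'\|_{L^2(I)}\big)\lesssim n^{-1/4}e^{4\Lambda}.
$$

The two-constants theorem [16, §4.3], applied to the disc slit along $I$, provides an absolute $\gamma>0$ with the following property. An analytic function bounded by $1$ on $|z|\le3$ and by $\varepsilon\le1$ on $I$ is bounded by $\varepsilon^\gamma$ on $[1,2]$. Therefore
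$$
\sup_{[1,2]}|f|\lesssim n^{-\gamma/8}e^{4\Lambda}.
$$
Fix $c_0<\gamma/(32(d+2))$. Since $n\ge t^{1/(d+2)}$, the right side tends to zero.

*Step 3: the high frequencies detect individual points.* Let $A$ be a large constant, and let $T$ be a power of two with $An\le T<2An$. By (5), $S_T(X,Y)/n=F(Y)-G(Y)$, where
$$
F(Y)=\frac1n\sum_{p}K(X-X_p)K_T(Y-Y_p),\qquad G(Y)=\big(\rho*(K\otimes K_T)\big)(X,Y).
$$
Subadditivity of the square root gives
$$
\int_1^2|F(Y)|^{1/2}\,dY\lesssim(nT)^{-1/2}W(X)\lesssim A^{-1/2}.\tag{7}
$$

Let $Y\in[1,2]$. On the box $|X'-X|\le n/10$, $|Y'-Y|\le1/10$, the expression in parentheses in (5) lies between $1/3$ and $5$. There we have $\rho\asymp1$, $|\partial_X\rho|\lesssim1/n$ and $|\partial_Y\rho|\lesssim1$. The box thus contributes $\rho(X,Y)+o(1)$ to $G(Y)$. Outside it, for $Y'\ge0$, the kernel is
$$
O_A\big(n^{-1}(1+|X-X'|)^{-2}(1+Y')^{-d}\big),
$$
and the contribution is $o(1)$ by (6). Hence $G\ge c_1>0$ on $[1,2]$ for large $t$, with $c_1$ independent of $A$.

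By (7), we can fix $A$ so that $|F|\le c_1/4$ on at least half of $[1,2]$. On that half, Step 2 gives
$$
|S_T-S_\Lambda|=n|F-G-f|\ge c_1n/2.
$$
Integrating over $X\in B$ and applying Lemma 4, we conclude that
$$
n^3\lesssim\|S_T-S_\Lambda\|_{L^2(\Omega)}^2\lesssim M^2n^2.\qquad∎
$$

### D. The exact order

**Theorem 1.** *Let $V\subset\mathbb S^d$ be an arc of a great circle, of length $\ell\ge\ell_0>0$. If $\ell<\pi$, then*
$$
\Delta(V,t)\asymp\min\left\{t^{\frac1{2d+4}}\Big(\tan\frac\ell2\cdot\log t\Big)^{\frac d{2d+4}},\ t^{1/4}\right\}.
$$
*If $\ell\ge\pi$, then $\Delta(V,t)\asymp t^{1/4}$. The constants depend only on $d$ and $\ell_0$.*

*Proof.* The claimed order is the value of $\sqrt n$ in (3) at $\lambda=\min\{\kappa\log t,\sqrt t\}$.

Lemma 1 applied to $tm$ always gives the upper bound $O(t^{1/4})$. For the other upper bound, we may enlarge $V$ so that $\kappa\ge1$, at the cost of a constant depending on $\ell_0$. Lemma 3 then applies whenever $\kappa\log t\le\sqrt t$.

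For the lower bound, apply Lemma 5 with $\lambda=\min\{\kappa\Lambda/2,\,2^{-d}\sqrt t\}$, which is at least $1$ for large $t$. ∎

**Remark 1.** On $\mathbb S^2$, an arc of length $\pi-\varepsilon$ with $0<\varepsilon\le1$ has
$$
\Delta(V,t)\asymp\min\{t^{1/8}(\varepsilon^{-1}\log t)^{1/4},\ t^{1/4}\}.
$$
Thus a gap in the directions lowers the order precisely when its width is much larger than $t^{-1/2}\log t$.

**Remark 2.** For $d=3$, the measure (1) is uniform on the disc. Theorem 1 therefore also solves Roth's disc segment problem with the normals restricted to an interval of length in $(0,\pi)$. The exact order is $t^{1/10}(\log t)^{3/10}$.

## III. Convex regions of higher dimension

From now on, constants may depend on $V$.

### A. A lower bound from the boundary

**Lemma 6.** *If $V$ contains a nonempty relatively open subset of a great $k$-sphere, where $1\le k\le d$, then $\Delta(V,t)\gtrsim t^{(k-1)/(d+k)}$. If $V\cup-V$ contains a great $q$-sphere, where $q<d$, then $\Delta(V,t)\gtrsim t^{q/(2q+2)}$.*

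*Proof.* For the first assertion, we may take $V$ to be a cap of $\mathbb S^k\subset\mathbb R^{k+1}$ with centre $e$. Consider the image of $y^{-(d+k)/2}m$ under $x\mapsto(x-e)/y$. As $y\to0$, it converges to a positive multiple of a measure $m_e$. For $k<d$, this measure is $(-\langle z,e\rangle)_+^\beta\,dz$. For $k=d$, it is Lebesgue measure on $e^\perp$. The convergence holds in the sense of tempered distributions, because the ball of radius $r$ about $e$ has $m$-measure $O(r^{(d+k)/2})$.

The measure $m_e$ is invariant under translations along $e^\perp$ and is not a polynomial. Its Fourier transform is therefore supported on $\mathbb Re$, and not only at the origin. Choose a Schwartz function $\Phi$ with $(m_e*\Phi)(0)\ne0$ and with $\widehat\Phi$ compactly supported in the double cone over $V$.

Put $\Phi_y=\Phi(\cdot/y)$ and $n=ty^{(d+k)/2}$. By continuity and the rotation invariance of $m$, there is a smaller cap $V_0$ about $e$ such that, for small $y$,
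$$
|tm*\Phi_y|\gtrsim n\quad\text{on}\quad\Omega=\{rv:v\in V_0,\ |r-1|\le cy\}.\tag{8}
$$
The volume of $\Omega$ is comparable to $y$. We will choose $n$ to be a small constant, so that $y\asymp t^{-2/(d+k)}$. We may assume that $M\le ny^{-k/2}$, since otherwise the assertion holds.

For $y\le r\le c$, the part of the unit ball within distance $r$ of $\Omega$ is covered by $O(r^{-k/2})$ admissible half-spaces $\{\langle x,v\rangle\ge1-Cr\}$. Each has measure $O(r^{d/2})$. The number of points within distance $r$ of $\Omega$ is therefore
$$
O\big(tr^{(d-k)/2}+Mr^{-k/2}\big)=O\big(ny^{-k}(r/y)^d\big).
$$
This bound is trivial for $r>c$. Summing over dyadic distances gives
$$
\int_\Omega\Big|\sum_p\Phi_y(x-p)\Big|^{1/2}dx\le\sum_p\int_\Omega|\Phi_y(x-p)|^{1/2}\,dx\lesssim ny.
$$
Thus the sum over the points is $O(n^2)$ on half of $\Omega$. Fix $n$ so small that (8) dominates this term. Then $\|\sigma*\Phi_y\|_2^2\gtrsim y$.

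On the other hand, Plancherel's theorem and (2) give
$$
\|\sigma*\Phi_y\|_2^2\lesssim y^{2k+2}\int_V\int_{|\tau|\le C/y}|\widehat\sigma(\tau v)|^2|\tau|^k\,d\tau\,dv\lesssim y^kM^2.\tag{9}
$$
Hence $M^2\gtrsim y^{1-k}$, as required.

The second assertion is trivial for $q=0$. For $q\ge1$ it is the classical half-space bound (compare [3], [5]), and the same argument proves it. Project to $\mathbb R^{q+1}$, and choose $\Phi$ with integral one and compactly supported Fourier transform. Let $\Omega$ be the ball of radius $1/2$, and put $n=ty^{q+1}$. Then $|tm*\Phi_y|\gtrsim n$ on $\Omega$, while $\int|\sum_p\Phi_y(x-p)|^{1/2}dx\lesssim n$. For a small constant $n$, we get $\|\sigma*\Phi_y\|_2^2\gtrsim1$. Now (9), with $q$ in place of $k$, gives $M^2\gtrsim y^{-q}$. ∎

### B. The optimal exponent

**Theorem 2.** *Let $V\subset\mathbb S^d$ be a convex region of dimension $k\ge2$. If $k=d$, then*
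$$
t^{\frac{d-1}{2d}}\lesssim\Delta(V,t)\lesssim t^{\frac{d-1}{2d}}\sqrt{\log t}.
$$
*If $k<d$, let $q\ge0$ be the largest dimension of a great sphere contained in $V\cup-V$. Then*
$$
t^\alpha\lesssim\Delta(V,t)\lesssim t^\alpha(\log t)^{k/2+2},\qquad\alpha=\max\Big\{\frac{k-1}{d+k},\ \frac q{2q+2}\Big\}.
$$

*Proof.* Lemma 6 gives the lower bounds, and the upper bound for $k=d$ is Beck's. Assume that $k<d$.

*Step 1: choice of planes.* We claim that there is a subspace $E\subset\mathbb R^{k+1}$ of dimension $q+1$ to which no vector of $V$ is orthogonal. If the cone over $V$ is a subspace, take $E=\mathbb R^{k+1}$.

Otherwise, write the cone as $U\oplus\mathcal C$, where $U$ is a subspace and $\mathcal C\subset U^\perp$ is a nonzero closed convex cone containing no line. Choose $e\in U^\perp$ with $\langle e,v\rangle>0$ on $\mathcal C\setminus\{0\}$, and put $E=U+\mathbb Re$. No vector of $V$ is orthogonal to $E$, so $q\le\dim U$. Equality holds because $V\cup-V$ contains the unit sphere of $U+\mathbb Rv$ for any nonzero $v\in\mathcal C$. This proves the claim.

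By compactness, Lemma 2 applies with $x''\in E$ and some constant $\kappa$. Take $y=t^{-2/(d+k)}$.

*Step 2: counting cubes.* Fix a layer $j$. Put $\nu=tm_j'$ and $s_j=ty_j^{(d+k)/2}\ge1$, and choose a dyadic length $r\le\min\{1,y_j\}$ with $r\asymp y_js_j^{-1/(q+1)}$. Every cube of side $r$ has $\nu$-mass $O(1)$. For $j=0$, this follows from (1). For $j\ge1$, the mass is
$$
O\big(ty_j^\beta(r+a_j)^{k-q}r^{q+1}\big)=O\big(s_j(r/y_j)^{q+1}\big)=O(1).
$$

Let $H$ be admissible. We count the dyadic cubes of side $\delta\in[r,1]$ that meet both $\partial H$ and the support of $\nu$.

If $\delta\gtrsim y_j$, these cubes lie within $O(\delta)$ of both $\mathbb S^k$ and $\partial H$. Since $k\ge2$, a slab of width $O(\delta)$ meets $\mathbb S^k$ in measure $O(\delta)$. There are therefore $O(\delta^{1-k})$ cubes. This covers all scales when $j=0$.

For $j\ge1$, each cube of side comparable to $y_j$ meets $O((\log t)^{k-q})$ supporting planes. These planes are uniformly transversal to $\partial H$. Within such a cube, each plane thus accounts for $O((y_j/\delta)^q)$ cubes of side $\delta\le y_j$.

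The total over all scales is
$$
O\big((\log t)^{k+1}\,y_j^{1-k}s_j^{q/(q+1)}\big).
$$
For fixed $t$, the last two factors form a monomial in $y_j$. Its values at $y_j=y$ and $y_j=1$ are $t^{2(k-1)/(d+k)}$ and $t^{q/(q+1)}$. The total is therefore at most $R=Ct^{2\alpha}(\log t)^{k+1}$.

*Step 3: sampling.* Order the cubes of side $r$ so that those inside any dyadic cube are consecutive. Lay their masses consecutively on an interval and cut it at the integers. This writes $\nu$ as a sum of probability measures $\nu_i$, each a mixture of the normalized restrictions to the corresponding cubes, plus a remainder of mass less than one. Sample one point independently from each $\nu_i$.

By Step 2, $[-1,1]^{k+1}$ splits into $O(R)$ dyadic cubes, each of which misses the support of $\nu$, misses $\partial H$, or has side $r$. Each cube occupies an interval in our ordering, and a cube of side $r$ has mass $O(1)$. Hence membership in $H$ is deterministic for all but $O(R)$ samples. By Hoeffding's inequality, there is an outcome with error $O(\sqrt{R\log t})$ simultaneously for any prescribed family of $t^{O(1)}$ admissible half-spaces.

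Choose this family from a fine net of the parameters $(v,h)$. Every admissible half-space then lies, within the unit ball, between two members whose $m$-measures differ by $O(1/t)$. Sum over the $O(\log t)$ layers, use Lemma 2, and add or delete $O(\log t)$ points. The result is a set of $t$ points with $M\lesssim t^\alpha(\log t)^{k/2+2}$. ∎

**Remark 3.** If $V$ lies in an open hemisphere, then $q=0$. On $\mathbb S^3$, for example, such regions of dimensions $1$, $2$ and $3$ have exponents $1/10$, $1/5$ and $1/3$.

## IV. An application

### A. The cost in the other directions

The sets in Lemma 3 place many points on a few lines, so their full cap discrepancy is large. Some loss of this kind is unavoidable.

**Theorem 3.** *Let $V$ be an arc of positive length on a great circle $\Gamma\subset\mathbb S^d$. Every set $P$ of $t$ points satisfies*
$$
\mathrm{Dis}_V(P)^3\ \mathrm{Dis}_\Gamma(P)\gtrsim t^{-3}.
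$$

*Proof.* Shrink $V$ so that $\kappa\le1$, and put $M_\Gamma=t\,\mathrm{Dis}_\Gamma(P)\ge M$. We must show that $M^3M_\Gamma\gtrsim t$, so we may assume that $M\le t^{1/4}$.

Work in the original coordinates of the disc. For large constants $C_1,C_2$, put
$$
A=C_1M^2,\qquad T=C_2t/A,\qquad\Psi=K_A\otimes K_T.
$$
On $[-\frac12,\frac12]^2$ we have $tm*\Psi\gtrsim t$ once $A$ and $T$ are large. Also,
$$
\int\Big|\sum_p\Psi(x-p)\Big|^{1/2}dx\lesssim t(AT)^{-1/2}=(t/C_2)^{1/2}.
$$
Fix $C_2$ large. Then $\|\sigma*\Psi\|_2^2\gtrsim t^2$, with a constant independent of $C_1$.

The Fourier transform of $\Psi$ is bounded and supported in $|\xi|\le A$, $|\tau|\le T$. By (2) for $\Gamma$, the part with $|\tau|\le A/\kappa$ contributes $O(A^3M_\Gamma^2)$ to the squared norm. For $L\ge A/\kappa$, the part with $L\le|\tau|\le2L$ lies in sectors of angle $O(A/L)$ inside the double cone over $V$. By (2), it contributes $O(AL^2M^2)$. Summing dyadically gives
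$$
t^2\lesssim A^3M_\Gamma^2+AT^2M^2=C_1^3M^6M_\Gamma^2+\frac{C_2^2}{C_1}t^2.
$$
Choose $C_1$ large enough to absorb the last term. ∎

### B. Consequences on $\mathbb S^2$

The algorithm of [1] specifies its region by bounds on latitude and longitude. If both intervals have positive length, Lemma 6 shows that no point set satisfies a bound of order $o(t^{-3/4})$ there. On a meridian from the equator to a pole, the best possible order is $t^{-7/8}(\log t)^{1/4}$. On a meridian from pole to pole, it returns to $t^{-3/4}$.

By Theorem 3, every set attaining the optimal order on a fixed arc shorter than a half circle has
$$
\mathrm{Dis}(P)\gtrsim t^{-3/8}(\log t)^{-3/4}.
$$
This is larger than the order $t^{-1/2}$ of independent random points. Conversely, a set with $\mathrm{Dis}(P)=O(t^{-1/2})$ has $\mathrm{Dis}_V(P)\gtrsim t^{-5/6}$ on every fixed arc of a great circle. A set satisfying Beck's upper bound has $\mathrm{Dis}_V(P)\gtrsim t^{-3/4}(\log t)^{-1/6}$ on every such arc.

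## V. Conclusion

We determined the optimal power of $t$ for the directed discrepancy over every convex region of directions. For arcs of great circles, the bounds match up to constants, including the logarithmic factor. For regions of dimension at least two, logarithmic gaps remain. Curved arcs, such as parallels other than the equator, are not covered, because their caps do not reduce to half-planes in a disc. We leave their optimal order open.
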